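\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\Remp}{\hat{\mathcal{R}}}
\newcommand{\Rpop}{\mathcal{R}_{\mathcal{T}}}
\newcommand{\Robs}{\mathcal{R}_{\mathrm{obs}}}
\newcommand{\Btask}{B^{\mathrm{task}}}
\newcommand{\Benv}{B^{\mathrm{env}}}

\title{The Input-output Information Bound for Meta-Learning:\\ Counterexamples and a Short Proof of a Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

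\begin{document}
\maketitle

\begin{abstract}
Single-step information-theoretic bounds for meta-learning promise the scaling $1/\sqrt{nm}$ for $n$ tasks with $m$ samples each. The main theorem of \citet{wen} asserts such a bound for random subsets of tasks and samples. We show that this theorem is false as stated, for every $n$, $m$ and every pair of subset sizes, so that no proof of it at full strength can exist. We then prove a corrected theorem by a few lines of argument based on Jensen's inequality. The correction conditions the mutual information on the tasks and adds one term, governed by the sub-gaussian constant $\rho$ of the risk after adaptation. When whole tasks are used and the loss is $\sigma$-sub-gaussian, the claimed bound becomes true after multiplication by $1+\rho\sqrt m/\sigma$. This factor is the best possible, as are both constants of the corrected theorem.
\end{abstract}

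\section{Introduction}

A meta-learner uses data from $n$ related tasks, with $m$ samples per task, to choose a meta-parameter $U$. A base learner then combines $U$ with the data of one task to produce a task-specific parameter $W$. The meta-generalization gap $\gen$ measures how much worse this procedure performs on a new task than on its training data.

Information-theoretic bounds control this gap through the dependence of the learned parameters on the data. \citet{jose} obtained a bound with an environment-level term and a task-level term. \citet{chen} proposed a single term with denominator $nm$. Theorem~1 of \citet{wen}, the first and principal result of that paper, extends the latter to random sets $K$ of $\zeta$ tasks and $J$ of $\xi$ sample indices. For a $\sigma$-sub-gaussian loss it claims that
\begin{equation}\label{claim}
|\gen|\;\le\; B_{\zeta,\xi}:=\E_{K,J}\sqrt{\frac{2\sigma^2}{\zeta\xi}\,I(U,W_K;T^K_J)},
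\end{equation}
where $W_K$ and $T^K_J$ are the selected task-specific parameters and samples.

Inequality \eqref{claim} is false. Let $n=1$, let the task be a fair bit, and let every sample of a task equal that bit. The meta-learner stores the bit as $U$, the base learner returns $W=U$, and the loss is $\mathbf 1\{w\ne z\}$, so that $\sigma=1/2$ is admissible. The training risk is $0$ and the risk on a new task is $1/2$. Yet $B_{1,m}=\sqrt{(\log2)/(2m)}$, which is below $1/2$ for every $m\ge2$.

In this paper we therefore prove a corrected form of \eqref{claim}, compared with earlier statements in Table~\ref{tab}. The contributions are the following.
\begin{itemize}
\item We disprove \eqref{claim} for all $n,m,\zeta,\xi$. For $m\ge2$ the zero-one loss suffices, and for $\xi<m$ the right-hand side can vanish while the gap is positive.
\item We prove a corrected bound for all $\zeta,\xi$. The proof applies one elementary lemma, proved here, to two centered averages. It does without the independent copies of $U$ and of the data, the splitting of a KL divergence, and the identification of a reference expectation with the population risk, which make up the argument of \citet{wen}.
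\item We show that the constants in the correction are optimal, and find the exact factor missing from \eqref{claim} when $\xi=m$.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Subset sizes & Coefficients for the full dataset & Status\\
\midrule
\citet{jose} & one or all & order $1/\sqrt m$ and $1/\sqrt n$ & not affected\\
\citet[Thm.~5.1]{chen} & all & $\sigma/\sqrt{nm}$ & false (Prop.~\ref{counter})\\
\citet[Thm.~1]{wen} & any $\zeta,\xi$ & $\sigma/\sqrt{nm}$ & false (Props.~\ref{counter}, \ref{sharp})\\
Theorem~\ref{main} & any $\zeta,\xi$ & $\sigma/\sqrt{nm}$ and $\rho/\sqrt n$ & sharp (Prop.~\ref{sharp})\\
\bottomrule
\end{tabular}
\caption{Input-output mutual information bounds for meta-learning. Each coefficient multiplies $\sqrt{2I}$ for the relevant information term $I$.}
\label{tab}
\end{table}

\section{Related Work}

\subsection{Learning Theory for Meta-learning}
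The task environment model is due to \citet{baxter}. We split the gap at the population risk of the observed tasks, as in the PAC-Bayes analyses of \citet{pentina} and \citet{amit}. In federated learning the same split gives the participation and out-of-sample gaps of \citet{yuan}, which \citet{wang} and \citet{filatrella} bound by supersample methods.

\subsection{Information-theoretic Bounds}
Our only tool, Lemma~\ref{dec}, is a conditional form of the inequality of \citet{russo} and \citet{xu}. Its use on single samples and random subsets comes from \citet{bu}, \citet{negrea} and \citet{harutyunyan}. The task-level half of Theorem~\ref{main} is the argument of Theorem~2.2 in the last paper, run conditionally on the tasks.

The closest result for meta-learning is the two-term bound of \citet{jose}, and our proof is of the same kind. Their task-level term concerns the base learner on a new task. Ours concerns the trained parameters $(U,W_K)$, which allows a direct comparison with \eqref{claim}. We claim no novelty for the lemma or the split. To our knowledge, the counterexamples, the exact correction factor and the optimality statement are new.

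\section{Preliminaries}

\paragraph{Basic Notations.} We write $I(X;Y)$ for mutual information (MI) in nats and $I(X;Y|V)$ for conditional MI. All spaces are standard Borel, the expected risks below are assumed finite, and a bound containing an infinite MI is read as $+\infty$. A \emph{sign} is a random variable with values in $\{-1,1\}$; its mean determines its law.

\paragraph{Meta-learning.} The setting is that of \citet{wen}. Tasks $\tau_1,\dots,\tau_n$ are i.i.d.\ with law $P_{\mathcal T}$. Given the tasks, the samples $Z^i_j\sim P_{Z|\tau_i}$, for $i\in[n]$ and $j\in[m]$, are independent. For $K\subseteq[n]$ and $J\subseteq[m]$ put $T^K_J=(Z^i_j)_{i\in K,j\in J}$, and let $\N=[n]$ and $\M=[m]$. The meta-learner draws $U$ from a kernel $P_{U|T^\N_\M}$. The $W_i$ are then drawn independently from $P_{W|U,T^i_\M}$, using a common base learner. We write $\tau_K=(\tau_i)_{i\in K}$ and $W_K=(W_i)_{i\in K}$. The learners see only the data, and different tasks are independent, so
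\begin{equation}\label{markov}
\tau_K\;-\;T^K_\M\;-\;(U,W_K)\quad\text{is a Markov chain.}
\end{equation}

For a loss $\ell(u,w,z)\ge0$, define the risk on a task, and the risk after adapting to a dataset $t$, by
\[
\bar\ell(u,w,\tau)=\E_{Z\sim P_{Z|\tau}}\,\ell(u,w,Z),\qquad
h(u,\tau,t)=\E_{W\sim P_{W|u,t}}\,\bar\ell(u,W,\tau).
\]
The population meta-risk of $u$ is $\mathcal R(u,\mathcal T)=\E\,h(u,\tau,T_\M)$, where $(\tau,T_\M)$ is a new task together with $m$ of its samples. The gap is $\gen=\Rpop-\Remp$, where
\[
\Rpop=\E\,\mathcal R(U,\mathcal T),\qquad
\Remp=\frac1{nm}\sum_{i,j}\E\,\ell(U,W_i,Z^i_j).
\]
We also use the risk on the observed tasks. Integrating out $W_i$ gives two expressions for it:
\begin{equation}\label{obs}
\Robs=\frac1n\sum_{i}\E\,\bar\ell(U,W_i,\tau_i)=\frac1n\sum_i\E\,h(U,\tau_i,T^i_\M).
\end{equation}
The symbol $\E_{K,J}$ denotes the uniform average over all $K\subseteq[n]$ of size $\zeta$ and all $J\subseteq[m]$ of size $\xi$. Information terms inside it are evaluated at fixed $K$ and $J$.

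\paragraph{Tail Conditions.} We use two assumptions.
\begin{itemize}
\item[(A1)] For all $u,w,\tau$, the variable $\ell(u,w,Z)$ with $Z\sim P_{Z|\tau}$ is $\sigma$-sub-gaussian, where $\sigma>0$.
\item[(A2)] For all $u$, the variable $h(u,\tau,T_\M)$ is $\rho$-sub-gaussian, where $\rho\ge0$.
\end{itemize}
A loss in $[0,1]$ satisfies both with $\sigma=\rho=1/2$. Assumption (A1) is the hypothesis of \eqref{claim}, and (A2) is our addition. The wording of \citet{wen} can also be read as asking for $\sigma$-sub-gaussianity when $Z$ is drawn from the mixture over tasks. Every counterexample below satisfies both readings.

\section{Information-theoretic Generalization Bounds for Meta-learning}
We first locate the failure of \eqref{claim}, then state the corrected bound and show that it is sharp. The proofs are in the appendices.

\subsection{Counterexamples to the Single-step Bound}

\begin{proposition}\label{counter}
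Let $n,m\ge1$, let $\ell(u,w,z)=\mathbf 1\{w\ne z\}$ for $w,z\in\{-1,1\}$, and take $\sigma=1/2$. Each of the following holds for some environment and some pair of learners.
\begin{itemize}
\item[(a)] $\gen=1/(2n)$, and $B_{\zeta,\xi}<\sqrt{2/\xi}\cdot\gen$ for all $\zeta$ and $\xi$.
\item[(b)] If $m\ge2$: $\gen=1/(4(2^m+1))$, and $B_{\zeta,\xi}=0$ for all $\zeta$ and all $\xi<m$.
\end{itemize}
\end{proposition}

Part (a) refutes \eqref{claim} for $\xi\ge2$. Part (b) refutes it for $\xi<m$, which includes the samplewise case. The two parts correspond to two steps in Appendix~B.1 of \citet{wen}. First, an average of $\zeta\xi$ losses is taken there to be $\sigma/\sqrt{\zeta\xi}$-sub-gaussian about its overall mean. Assumption (A1) gives this only for fixed tasks and parameters, and only about the conditional mean. Second, the identity $I(W_K;T^K_J,\tau_K|U)=I(W_K;T^K_J|U)$ is used. It can fail for $J\neq\M$, because $W_i$ learns about $\tau_i$ from the samples outside $J$.

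Part (a) with $n=1$ is the example of the introduction, and it affects related statements. It contradicts Theorem~5.1 of \citet{chen}, which is the case $\zeta=n$, $\xi=m$ of \eqref{claim}. Since $(U,W_1)$ takes only two values, two further bounds are at most $\sqrt{2(\log2)/m}$ in this example, and so fail for $m\ge6$. They are the random-subset supersample bound in Section~4.2 of \citet{wen} with $\xi=m$, and the last bound in the corollary that follows Theorem~2 in the arXiv version of \citet{hellstrom}. We make no claim against the samplewise loss-based bounds of either paper.

\subsection{Generalization Bounds with Input-output MI}

\begin{theorem}\label{main}
Let $\zeta\in[n]$ and $\xi\in[m]$. Assumptions (A1) and (A2) imply, respectively,
\begin{align}
|\Robs-\Remp|&\le \Btask_{\zeta,\xi}:=\E_{K,J}\sqrt{\frac{2\sigma^2}{\zeta\xi}\,I(U,W_K;T^K_J\,|\,\tau_K)},\label{task}\\
|\Rpop-\Robs|&\le \Benv_\zeta:=\E_K\sqrt{\frac{2\rho^2}{\zeta}\,I(U;T^K_\M)}.\label{env}
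\end{align}
Together they give $|\gen|\le\Btask_{\zeta,\xi}+\Benv_\zeta$.
\end{theorem}

Neither change to \eqref{claim} can be undone, even at the price of a constant factor. In the construction for Proposition~\ref{counter}(a), the tasks determine the data, so $\Btask_{\zeta,\xi}=0$ and the added term is needed. In the construction for (b), $U$ is constant, so $\Benv_\zeta=0$ and the conditioning is needed for every $\xi<m$.

The proof of \eqref{task} does not use the law of the tasks. In multi-task learning, where $\tau_1,\dots,\tau_n$ are fixed and testing is on those same tasks, the conditioning is void and the gap is $\Robs-\Remp$. In that setting \eqref{claim} holds exactly as written, for all $\zeta$ and $\xi$. For meta-learning, the information term of \eqref{claim} can be kept when $\xi=m$.

\begin{corollary}\label{cor}
Under (A1) and (A2), for every $\zeta\in[n]$,
\[
|\gen|\le\Big(\frac{\sigma}{\sqrt m}+\rho\Big)\,\E_K\sqrt{\frac2\zeta\,I(U,W_K;T^K_\M)}=\Big(1+\frac{\rho\sqrt m}{\sigma}\Big)B_{\zeta,m}.
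\]
\end{corollary}

\subsection{Optimality of the Constants}

\begin{proposition}\label{sharp}
Fix $n,m\ge1$, $\sigma>0$ and $\rho\ge0$. There are problems on finite alphabets, indexed by small $\epsilon>0$ and satisfying (A1) and (A2), such that for all $\zeta,\xi$, as $\epsilon\to0$,
\[
\gen=(\sigma+\rho\sqrt m)\,\epsilon,\qquad
B_{\zeta,\xi}=\Btask_{\zeta,\xi}\le\sigma\epsilon+O(\epsilon^2),\qquad
\Benv_\zeta\le\rho\sqrt m\,\epsilon+O(\epsilon^2).
\]
\end{proposition}

Taking $\rho>0$ shows that neither constant $2$ in Theorem~\ref{main} can be lowered, and that \eqref{claim} fails for every $(n,m,\zeta,\xi)$, including $m=1$. The factor in Corollary~\ref{cor} is likewise optimal. In particular, \eqref{claim} with $\xi=m$ holds for all problems satisfying (A1) and (A2) if and only if $\rho=0$.

The range of the loss in this family may grow as $\epsilon\to0$, which the assumptions permit. For losses in $[0,1]$ and $\sigma=1/2$, Proposition~\ref{counter}(a) and Corollary~\ref{cor} place the best factor between $\sqrt{m/2}$ and $1+\sqrt m$.

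\section{Applications}
Corollary~\ref{cor} restores the scaling $1/\sqrt{nm}$ when $\rho=O(\sigma/\sqrt m)$. The next proposition gives a sufficient condition in terms of stability, a notion brought to meta-learning by \citet{maurer}.

\begin{proposition}\label{stable}
Assume (A1). Suppose that for each $u$ the values of $\E[h(u,\tau,T_\M)\,|\,\tau]$ lie in an interval of length $\delta$. Suppose also that changing one sample of $t$ always changes $h(u,\tau,t)$ by at most $\beta$. Then
\[
|\gen|\le\Big(\sigma+\tfrac12\sqrt{m\delta^2+m^2\beta^2}\Big)\sqrt{\frac{2\,I(U,W_\N;T^\N_\M)}{nm}}.
\]
\end{proposition}

The prefactor is bounded if $\beta=O(1/m)$ and $\delta=O(1/\sqrt m)$. The tasks may have very different distributions, provided that they are about equally hard after adaptation.

\section{Conclusion}
The single-step bound \eqref{claim} does not hold under its stated hypothesis. Conditioning on the tasks and adding an environment-level term yields a bound for all subset sizes, with optimal constants and a short proof. The coefficient $1/\sqrt{nm}$ is available when the risk after adaptation fluctuates on the scale $1/\sqrt m$, and is not available in general.

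\appendix

\section{Preparatory Definitions and Lemmas}

\begin{definition}
A real random variable $X$ is $s$-sub-gaussian if $\E\,e^{\lambda(X-\E X)}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$.
\end{definition}

Multiplying moment generating functions shows that an average of $k$ independent $s$-sub-gaussian variables is $s/\sqrt k$-sub-gaussian. To check the assumptions in examples we use Hoeffding's lemma: a variable confined to an interval of length $a$ is $a/2$-sub-gaussian \citep{hoeffding}.

\begin{lemma}[after \citealp{russo,xu}]\label{dec}
Let $f(X,Y,V)$ be integrable. Suppose that for all $x$ and $v$, the variable $f(x,Y,v)$ with $Y\sim P_{Y|V=v}$ is centered and $s$-sub-gaussian. Then $|\E f(X,Y,V)|\le\sqrt{2s^2I(X;Y|V)}$.
\end{lemma}

\begin{proof}
We may assume that $I=I(X;Y|V)$ is finite. Then $P=P_{X,Y,V}$ has a density $r$ with respect to $Q=P_VP_{X|V}P_{Y|V}$, and $I=\E_P\log r$. For every real $\lambda$, Jensen's inequality gives
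\[
\lambda\,\E_Pf-I=\E_P\log\frac{e^{\lambda f}}{r}\le\log\E_P\frac{e^{\lambda f}}r\le\log\E_Q\,e^{\lambda f}\le\frac{\lambda^2s^2}2 .
\]
So the polynomial $s^2\lambda^2/2-\lambda\,\E_Pf+I$ is never negative, which forces $(\E_Pf)^2\le2s^2I$.
\end{proof}

\section{Omitted Proofs [Input-Output MI Bounds]}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}
For fixed $K$ and $J$, put
\begin{align*}
F_{K,J}&=\frac1{\zeta\xi}\sum_{i\in K,\,j\in J}\big(\bar\ell(U,W_i,\tau_i)-\ell(U,W_i,Z^i_j)\big),\\
G_K&=\frac1\zeta\sum_{i\in K}\big(\mathcal R(U,\mathcal T)-h(U,\tau_i,T^i_\M)\big).
\end{align*}
By \eqref{obs}, $\Robs-\Remp=\E_{K,J}\E F_{K,J}$ and $\Rpop-\Robs=\E_K\E G_K$.

Substitute constants for $(U,W_K)$ in $F_{K,J}$. Given $\tau_K$, the result is an average of $\zeta\xi$ independent centered $\sigma$-sub-gaussian variables. Lemma~\ref{dec} with $X=(U,W_K)$, $Y=T^K_J$ and $V=\tau_K$ gives
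\[
|\E F_{K,J}|\le\sqrt{\frac{2\sigma^2}{\zeta\xi}\,I(U,W_K;T^K_J|\tau_K)}.
\]
Substitute a constant for $U$ in $G_K$. The result is an average of $\zeta$ independent centered $\rho$-sub-gaussian variables. Lemma~\ref{dec} with $X=U$, $Y=(\tau_K,T^K_\M)$ and $V$ constant, followed by \eqref{markov}, gives
\[
|\E G_K|\le\sqrt{\frac{2\rho^2}\zeta\,I(U;\tau_K,T^K_\M)}=\sqrt{\frac{2\rho^2}\zeta\,I(U;T^K_\M)}.
\]
Averaging over $K$ and $J$ proves \eqref{task} and \eqref{env}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Take $\xi=m$ in Theorem~\ref{main} and write $X=(U,W_K)$. We have $I(U;T^K_\M)\le I(X;T^K_\M)$. By the chain rule and \eqref{markov}, also $I(X;T^K_\M|\tau_K)\le I(X;T^K_\M,\tau_K)=I(X;T^K_\M)$.
\end{proof}

\begin{remark}
Under the mixture reading of (A1), the inequality of Corollary~\ref{cor} holds with $2\sigma$ in place of $\sigma/\sqrt m$. Indeed, $\bar\ell(u,w,\tau_i)$ and $\frac1m\sum_j\ell(u,w,Z^i_j)$ have the same mean, and each is $\sigma$-sub-gaussian by convexity of the exponential. Their difference is $2\sigma$-sub-gaussian by the Cauchy--Schwarz inequality. Now apply Lemma~\ref{dec} to $F_{K,\M}$ with $X=(U,W_K)$, $Y=(\tau_K,T^K_\M)$ and $V$ constant, and use \eqref{markov} and \eqref{env}.
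\end{remark}

\section{Omitted Proofs [Counterexamples and Optimality]}

In this appendix a task is a number $\tau\in\{-1,0,1\}$, and its samples are signs with mean $\tau$. For signs, $\mathbf 1\{w\ne z\}=(1-wz)/2$.

\subsection{Proof of Proposition~\ref{counter}}

\begin{proof}
(a) Let $\tau$ be uniform on $\{-1,1\}$, so that $Z^i_j=\tau_i$. Let $U$ be the first sample of a uniformly chosen training task, and let the base learner return $W=U$. A new task is independent of $U$, so $\Rpop=1/2$. Since $\E[U\tau_i]=1/n$, we have $\Remp=(1-1/n)/2$. Hence $\gen=1/(2n)$.

The sign $U$ is fair, and $\E[U|\tau_K]=\frac1n\sum_{i\in K}\tau_i$. By Jensen's inequality,
\[
I(U,W_K;T^K_J)=I(U;\tau_K)=\E\log\Big(1+\frac Un\sum_{i\in K}\tau_i\Big)\le\log\Big(1+\frac\zeta{n^2}\Big)<\frac\zeta{n^2}.
\]
Therefore $B_{\zeta,\xi}<1/(n\sqrt{2\xi})=\sqrt{2/\xi}\cdot\gen$.

(b) Let $\tau$ be uniform on $\{0,1\}$ and let $U$ be constant. For one task with data $T_\M=(Z_1,\dots,Z_m)$, put $q(t)=\Pr(\tau=0\,|\,T_\M=t)$. On input $t$, the base learner returns a sign $W$ with mean $-q(t)\,t_1\cdots t_m$. For any proper subset $J$ of $[m]$ and any function $\varphi$,
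\[
\E[W\varphi(T_J)]=-\E\big[\mathbf 1\{\tau=0\}\,Z_1\cdots Z_m\,\varphi(T_J)\big]=0,
\]
because, given $\tau=0$, a sample outside $J$ is a fair sign independent of the others. Thus $W$ is a fair sign independent of $T_J$. The pairs $(W_i,T^i_\M)$ are independent across $i$, so $I(U,W_K;T^K_J)=0$ whenever $\xi<m$.

Since $m\ge2$, we may take $J=\{j\}$ to get $\E[WZ_j]=0$, and so $\Remp=1/2$. When $\tau=1$ the data are $(1,\dots,1)$, and $q(1,\dots,1)=1/(2^m+1)$. Consequently
\[
\Rpop=\frac{1-\E[W\tau]}2=\frac12+\frac1{4(2^m+1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}

\begin{proof}
Let the only task be $\tau=0$. All samples are then independent fair signs, the two readings of (A1) coincide, and $B_{\zeta,\xi}=\Btask_{\zeta,\xi}$. Put $S_i=\sum_jZ^i_j$ and $S=\sum_iS_i$, and let $0<\epsilon<1/(nm)$. The meta-learner returns a sign $U$ with mean $\epsilon S$. The base learner ignores $u$, and on input $t$ returns a sign with mean $\epsilon^2\sum_jt_j$. The loss is
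\[
\ell(u,w,z)=\sigma(1-uz)+c\,(1-uw),\qquad c=\frac{\rho}{\epsilon^2\sqrt m}.
\]
Then $h(u,0,t)=\sigma+c-\rho u\sum_jt_j/\sqrt m$. A fair sign is $1$-sub-gaussian, so (A1) and (A2) hold. Moreover $\Rpop=\sigma+c$, $\E[UZ^i_j]=\epsilon$, and $\E[UW_i]=\epsilon^3\,\E[SS_i]=\epsilon^3m$. Hence
\[
\gen=\sigma\epsilon+c\,\epsilon^3m=(\sigma+\rho\sqrt m)\,\epsilon .
\]

With respect to the uniform law, $(U,W_K,T^\N_\M)$ has density $(1+\epsilon uS)\prod_{i\in K}(1+\epsilon^2w_iS_i)$. Averaging over the samples outside $K\times J$ shows that $(U,W_K,T^K_J)$ has density
\[
r=1+\epsilon u\sum_{i\in K,\,j\in J}z^i_j+O(\epsilon^2)
\]
with respect to the uniform law $Q$ on its finite range. As $Q$ is a product law, $\E_Q[r\log r]$ equals $I(U,W_K;T^K_J)$ plus the KL divergences of the two marginals from uniform. Using $\E_Qr=1$ and Taylor's formula,
\[
I(U,W_K;T^K_J)\le\E_Q[r\log r]=\tfrac12\E_Q(r-1)^2+O(\epsilon^3)=\tfrac12\zeta\xi\epsilon^2+O(\epsilon^3).
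\]
This gives $B_{\zeta,\xi}\le\sigma\epsilon+O(\epsilon^2)$. The case $J=\M$ gives $I(U;T^K_\M)\le\frac12\zeta m\epsilon^2+O(\epsilon^3)$, and so $\Benv_\zeta\le\rho\sqrt m\,\epsilon+O(\epsilon^2)$.
\end{proof}

\section{Omitted Proofs [Applications]}

\subsection{Proof of Proposition~\ref{stable}}

\begin{proof}
We use the bounded differences argument of \citet{mcdiarmid}. Fix $u$, and form the Doob martingale of $h(u,\tau,T_\M)$ by revealing $\tau,Z_1,\dots,Z_m$ in turn. Its first increment lies in an interval of length $\delta$. The samples are independent given $\tau$, so each later increment lies, given the past, in an interval of length $\beta$. Applying Hoeffding's lemma to each increment yields (A2) with $\rho^2=(\delta^2+m\beta^2)/4$. The claim is then Corollary~\ref{cor} with $\zeta=n$.
\end{proof}

\end{document}
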